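# Predictive Stability Filters for Analytic Model Families with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability filter of Milios, Wabersich, Berkel and Schwenkel guarantees constraint satisfaction and uniform asymptotic stability for arbitrary desired inputs, provided that the plant is known exactly. We extend this theorem to plants with an unknown parameter in a compact set. The models must share the equilibrium and satisfy the nominal design conditions and a one-step growth bound uniformly. They may depend nonlinearly on the parameter: it suffices that the family is analytic in the parameter and definable in $\mathbb R_{\mathrm{an,exp}}$. This covers every jointly analytic family on compact constraint sets. No excitation, identifiability or common Lyapunov function is needed. The guarantee holds near the equilibrium, and on the whole common feasible set if that set is robustly invariant. With equicontinuous value functions and a margin in the enforced decrease, the filter is also locally input-to-state stable. Two scalar examples show that neither analyticity nor definability can be dropped. One of them is a $C^\infty$ family that no deterministic causal controller can keep safe.

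## I. INTRODUCTION

A predictive safety filter checks the input proposed by a learning algorithm or a human against a prediction model, and corrects it when no safe continuation exists [2]. Milios et al. [1] added a bound on a predicted cost and proved that the filtered system is uniformly asymptotically stable, whatever inputs are proposed. Their theorem assumes an exact model, which is often unavailable when learning is used. A filter is also badly placed to identify a model. It should alter the input as little as possible, the desired input need not be informative, and convergence removes whatever excitation remains. This paper shows that, for a large class of nonlinear model families, identification is unnecessary.

*Related work:* The cost constraint in [1] builds on [6]. Stability filters have since been studied with additive disturbances [3], scheduled decrease rates [4] and receding-horizon games [5], each time around a given model. Parameter adaptation appears in the safety certificate [7] for linear systems and in robust adaptive model predictive control (MPC) [8]. These designs are affine in the parameter and rely on a design that is robust over the parameter set.

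The closest mechanism to ours is the regulation-triggered identification of Karafyllis, Kontorinaki and Krstic [9], [10]. They refit a model when a Lyapunov test fails, and bound the number of parameter changes by linear algebra. Their plants are unconstrained, continuous-time and linear in the parameter. We adopt this triggering idea. Lyapunov tests also drive supervisory switching among finitely many controllers [11]. Consistent model chasing [12] bounds the number of violations of an objective, given controllers that tolerate a fixed parameter error. For linear plants, uniform exponential bounds without excitation, and the resulting tolerance of drift, are proved in [13].

The quantity that bounds our number of refits is the exact version of the eluder dimension [14], [15]. We bound it by a dimension induction of a kind familiar in real analytic geometry. Sontag [16] used related arguments to show that finitely many generic experiments identify an analytic model. Our data need not be generic.

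*Contribution:* We add a refitting rule to the filter of [1] (Section III) and prove uniform asymptotic stability for the families described in the abstract (Theorem 1). For a single model, this gives [1, Theorem 2] on the same feasible set. Within this class of families, a local stability filter with vanishing inputs exists exactly when the models are uniformly asymptotically controllable with vanishing inputs (Corollary 1). Under an additional continuity condition and a decrease margin, the filter tolerates small disturbances without knowing their size (Theorem 2). With finite memory, it also tolerates slow drift (Corollary 2). We then show that neither hypothesis on the family can be dropped (Theorem 3), and that the safe region must in general shrink (Proposition 2). Section V treats references generated by the plant, and Section VI gives an example.

*Notation:* $\mathcal B_R$ is the closed ball of radius $R$ about the origin, and $\mathcal K_\infty$, $\mathcal{KL}$ are the usual comparison classes. Powers of comparison functions denote iterates. We use repeatedly that a nonnegative function which is bounded on bounded sets, and is zero and continuous at the origin, has a $\mathcal K_\infty$ upper bound.

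## II. PRELIMINARIES AND PROBLEM STATEMENT

The plant is
$$x(k+1)=f(x(k),u(k),\theta^*)+w(k),\tag{1}$$
where $\theta^*$ is an unknown element of a known compact set $\Theta\subset\mathbb R^p$. Except in Section IV-C, $w\equiv0$. The constraints are $(x,u)\in\mathbb X\times\mathbb U$, where $\mathbb X\subseteq\mathbb R^n$ is closed, $\mathbb U\subset\mathbb R^m$ is compact, and both contain the origin. The map $f$ is continuous and $f(0,0,\theta)=0$ for all $\theta$. We abbreviate $z=(x,u)$.

Fix a horizon $N\ge1$. Each model $\theta$ has its own terminal set $\mathbb X_{\rm f}(\theta)$. A *plan* $\mathbf u=(u_0,\dots,u_{N-1})$ generates predictions $x_0=x$ and $x_{i+1}=f(x_i,u_i,\theta)$. Define
$$\mathcal U_\theta(x)=\{\mathbf u\in\mathbb U^N\mid x_0,\dots,x_{N-1}\in\mathbb X,\ x_N\in\mathbb X_{\rm f}(\theta)\},$$
$$\mathcal X_\theta=\{x\mid \mathcal U_\theta(x)\neq\emptyset\},\qquad \mathcal X=\bigcap_{\theta\in\Theta}\mathcal X_\theta .$$

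At time $k$, a filter measures $x(k)$, receives $u_{\rm des}(k)\in\mathbb R^m$ and chooses $u(k)$.

**Definition 1.** A filter is *safe and uniformly asymptotically stabilizing* on a set $\mathcal S$ if there is $\beta\in\mathcal{KL}$ with the following property. For all $\theta^*\in\Theta$, $x(0)\in\mathcal S$ and desired inputs, the closed loop is defined for all times, satisfies the constraints, and obeys
$$\|x(k)\|\le\beta(\|x(k_0)\|,k-k_0)\qquad\text{for all }k\ge k_0\ge0.\tag{2}$$

Estimate (2) implies both stability notions of [1, Definition 1]. It also makes the convergence uniform in the parameter and in the desired inputs.

## III. STABILIZING PREDICTIVE SAFETY FILTERS WITH REFITTING

The stability cost of a plan and its optimal value are
$$J_\theta(x,\mathbf u)=\sum_{i=0}^{N-1}\ell(x_i,u_i)+V_{\rm f}(x_N,\theta),\qquad V^*_\theta(x)=\inf_{\mathbf u\in\mathcal U_\theta(x)}J_\theta(x,\mathbf u),$$
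with $V_\theta^*=\infty$ outside $\mathcal X_\theta$. The next two assumptions are the nominal conditions of [1], imposed on each model with common bounds.

**Assumption 1.** $V_{\rm f}\ge0$, and $\ell(x,u)\ge\alpha_\ell(\|x\|)$ on $\mathbb X\times\mathbb U$ for some $\alpha_\ell\in\mathcal K_\infty$.

**Assumption 2.** There are $\rho\in(0,1]$ and $\alpha_2\in\mathcal K_\infty$ such that the following holds for all $\theta\in\Theta$ and $x\in\mathcal X_\theta$.

(i) The value $V_\theta^*(x)$ is attained and is at most $\alpha_2(\|x\|)$.

(ii) Every *eligible* plan, meaning $\mathbf u\in\mathcal U_\theta(x)$ with $J_\theta(x,\mathbf u)\le\alpha_2(\|x\|)$, satisfies
$$V^*_\theta(f(x,u_0,\theta))\le J_\theta(x,\mathbf u)-\rho\,\ell(x,u_0).\tag{3}$$

We also exclude that a wrong model moves an arbitrarily small state far away in one step.

**Assumption 3.** There is $\alpha_f\in\mathcal K_\infty$ such that $\|f(x,u_0,\theta')\|\le\alpha_f(\|x\|)$ for all $\theta,\theta'\in\Theta$, all $x\in\mathcal X_\theta$ and all plans eligible for $\theta$ at $x$.

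Decreasing $\alpha_\ell$ and increasing $\alpha_f$ if necessary, we take
$$\alpha_0:=\alpha_\ell^{-1}\circ\alpha_2\ge\mathrm{id},\qquad \alpha_f\ge\mathrm{id}.$$

Assumption 3 is automatic in two cases. If $\Theta$ is a singleton, (3) gives it with $\alpha_f=\alpha_0$. If
$$\ell(x,u)\ge\alpha_\ell(\|(x,u)\|)\quad\text{for all }(x,u),\tag{4}$$
then eligible plans satisfy $\|(x,u_0)\|\le\alpha_0(\|x\|)$, and the assumption follows from continuity of $f$ and compactness of $\Theta$.

Given an estimate $\hat\theta(k)$ and a stability bound $J_{\rm B}(k)$, the filter problem is
$$\mathbb P(k):\quad\min_{\mathbf u\in\mathcal U_{\hat\theta(k)}(x(k))}\|u_{\rm des}(k)-u_0\|^2\quad\text{s.t.}\quad J_{\hat\theta(k)}(x(k),\mathbf u)\le J_{\rm B}(k).$$
The proofs use only feasibility of the selected plan, so any other objective is allowed. Write $V(k)$ for the stability cost of the selected plan, and $\ell(k)=\ell(x(k),u(k))$.

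**Algorithm 1.** Choose $\zeta\in(0,\rho]$, any $\hat\theta(0)\in\Theta$ and a buffer length $L\in\{1,2,\dots\}\cup\{\infty\}$. The buffer starts empty. At $k=0$, set $\bar J(0)=\infty$ and begin with step 3.

1. If $V^*_{\hat\theta(k-1)}(x(k))\le V(k-1)-\zeta\ell(k-1)$, keep $\hat\theta(k)=\hat\theta(k-1)$ and set $\bar J(k)=V(k-1)-\zeta\ell(k-1)$.
2. Otherwise, call $k$ a *reset*. Append $(z(k-1),x(k))$ to the buffer and retain the latest $L$ entries. Set $\bar J(k)=\infty$ and choose
$$\hat\theta(k)\in\arg\min_{\theta\in\Theta}\ \max_{(z,x^+)\in\text{buffer}}\|x^+-f(z,\theta)\|.\tag{5}$$
3. Choose $J_{\rm B}(k)$ with
$$V^*_{\hat\theta(k)}(x(k))\le J_{\rm B}(k)\le\min\{\bar J(k),\alpha_2(\|x(k)\|)\}.\tag{6}$$
4. Solve $\mathbb P(k)$, apply the first input, increase $k$ and return to step 1.

By Assumption 2(i), steps 3 and 4 can always be carried out when the test in step 1 succeeds. At $k=0$ and at a reset, they can be carried out if $x(k)\in\mathcal X$. Whenever $\mathbb P(k)$ is solved, $(x(k),u(k))\in\mathbb X\times\mathbb U$.

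Between resets, the algorithm is a stability filter of the type in [1] for the current model. It adds no probing signal, and it keeps a wrong model for as long as that model passes the test.

## IV. THEORETICAL RESULTS AND DESIGN

We first bound how often a fitted model can be refuted. We then derive stability and robustness, and finally examine which restrictions are unavoidable.

### A. Number of refutations

**Definition 2.** A *chain* of length $d$ consists of $\theta^*\in\Theta$ and pairs $(z_j,\theta_j)\in(\mathbb X\times\mathbb U)\times\Theta$, $j=1,\dots,d$, such that
$$f(z_i,\theta_j)=f(z_i,\theta^*)\quad(i<j),\qquad f(z_j,\theta_j)\ne f(z_j,\theta^*).$$
Let $D$ be the supremum of the lengths of chains.

**Assumption 4.** $D<\infty$, and the buffer length satisfies $L\ge D$.

The choice $L=\infty$ does not require knowing $D$.

Below, *definable* refers to $\mathbb R_{\rm an,exp}$, the real field with the exponential function and all restricted analytic functions. Definable sets are closed under Boolean operations, products and projections. We use two published facts.

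- **(F1)** Every definable subset of $\mathbb R^a\times\mathbb R^p$ is a finite union of analytic cells. Every nonempty fibre of such a cell over a point of $\mathbb R^a$ is an analytic cell, and in particular a connected real-analytic submanifold of $\mathbb R^p$ [17], [18, Ch. 3].
- **(F2)** A definable subset of a cell with empty relative interior has smaller dimension than the cell [18, Ch. 4].

**Proposition 1.**

(a) If $f(z,\theta)=f_0(z)+\Phi(z)\psi(\theta)$ with $\psi(\theta)\in\mathbb R^q$, then $D\le q$.

(b) Suppose the restriction of $f$ to $\mathbb X\times\mathbb U\times\Theta$ extends to a definable map on $Z\times O$, where $Z\supseteq\mathbb X\times\mathbb U$ and $O\supseteq\Theta$ is open. If $f(z,\cdot)$ is real analytic on $O$ for each $z\in Z$, then $D<\infty$.

*Proof.* (a) This is the usual rank argument. For a chain, let $\delta_j=\psi(\theta_j)-\psi(\theta^*)$. Then $\Phi(z_i)\delta_j=0$ for $i<j$, while $\Phi(z_i)\delta_i\neq0$. Hence no $\delta_i$ lies in the span of the later ones, and the $\delta_j$ are linearly independent.

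(b) For $y=(z,\theta')\in Z\times O$, let
$$E_y=\{\theta\in O\mid f(z,\theta)=f(z,\theta')\}.$$
For $S\subseteq O$, let $\lambda(S)$ be the supremum of the number of strict inclusions in sequences
$$S\supseteq S\cap E_{y_1}\supseteq S\cap E_{y_1}\cap E_{y_2}\supseteq\cdots.\tag{7}$$
Given a chain, take $S=O$ and $y_j=(z_j,\theta^*)$. The point $\theta_j$ shows that the $j$-th inclusion is strict, so $D\le\lambda(O)$. An inclusion that is strict for a union is strict for one of its parts, so
$$\lambda(S\cup S')\le\lambda(S)+\lambda(S').\tag{8}$$

We prove by induction on $d$ that $\sup_t\lambda(S_t)<\infty$ for every definable family $(S_t)$ of subsets of $O$ of dimension at most $d$. For $d=-1$ the sets are empty and $\lambda=0$.

Let $d\ge0$. Apply (F1) to $\{(t,\theta)\mid\theta\in S_t\}$. The number of cells is independent of $t$, so by (8) we may assume that each nonempty $S_t$ is an analytic cell. Consider the definable family
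$$S'_{t,y}=\begin{cases}S_t\cap E_y&\text{if }S_t\not\subseteq E_y,\\ \emptyset&\text{otherwise.}\end{cases}$$
The map $\theta\mapsto f(z,\theta)-f(z,\theta')$ is analytic on the connected manifold $S_t$. By the identity theorem, $S'_{t,y}$ has empty interior in $S_t$. By (F2), its dimension is at most $d-1$. The induction hypothesis gives $K:=\sup_{t,y}\lambda(S'_{t,y})<\infty$.

In any sequence (7) starting from $S_t$, the set following the first strict inclusion is some $S'_{t,y}$. Thus $\lambda(S_t)\le1+K$, which completes the induction. Applied to the single set $O$, this gives $D<\infty$. ∎

Part (b) applies whenever $\mathbb X$ is compact and $f$ is jointly analytic near $\mathbb X\times\mathbb U\times\Theta$: take $Z$ and $O$ to be finite unions of small boxes. It also applies, on unbounded $\mathbb X$, to networks of fixed architecture with tanh, sigmoid or softplus activations and unknown weights. Saturations or absolute values of $(x,u)$ that do not involve $\theta$ are allowed.

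### B. Uniform asymptotic stability

The first step is to show that a bounded number of resets preserves a $\mathcal{KL}$ estimate, however late they occur. Put $\chi=\zeta\,\alpha_\ell\circ\alpha_2^{-1}$ and
$$\beta_0(s,t)=\alpha_\ell^{-1}\big((\mathrm{id}+t\chi)^{-1}(\alpha_2(s))\big).$$
Then $\beta_0\in\mathcal{KL}$ and $\beta_0(\cdot,0)=\alpha_0$.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $g\in\mathcal K_\infty$ with $g\ge\mathrm{id}$. Suppose that $\mathbb P$ is solved at times $k_0,\dots,k$, that at most $M$ resets lie in $(k_0,k]$, and that each of them satisfies $\|x(t)\|\le g(\|x(t-1)\|)$. Then $\|x(k)\|\le\beta_{g,M}(\|x(k_0)\|,k-k_0)$, where
$$\beta_{g,M}(s,t)=(\alpha_0\circ g)^M\Big(\beta_0\Big((g\circ\alpha_0)^M(s),\frac{\max\{t-M,0\}}{M+1}\Big)\Big).\tag{9}$$

*Proof.* At each time, $\alpha_\ell(\|x(j)\|)\le\ell(j)\le V(j)\le\alpha_2(\|x(j)\|)$. If $j+1$ is not a reset, (6) gives
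$$V(j+1)\le V(j)-\zeta\ell(j)\le V(j)-\chi(V(j)),\tag{10}$$
whether or not the model is correct. If $(a,b]$ contains no reset, $V$ is therefore nonincreasing on $[a,b]$, and $V(b)+(b-a)\chi(V(b))\le V(a)$. Hence
$$\|x(b)\|\le\beta_0(\|x(a)\|,b-a).\tag{11}$$

Removing the transitions that end in resets splits $[k_0,k]$ into at most $M+1$ such intervals. One of them has length at least $\max\{k-k_0-M,0\}/(M+1)$. Its initial state has norm at most $(g\circ\alpha_0)^M(\|x(k_0)\|)$. Apply (11) on this interval. Each later reset, together with the interval that follows it, changes the bound by at most $\alpha_0\circ g$. ∎

**Theorem 1.** Let Assumptions 1–4 hold and $w\equiv0$. Put $A=\alpha_f\circ\alpha_0$, and let $\mathcal S$ be either of the following sets.

(a) $\mathcal S=\{x\mid A^D(\|x\|)\le R\}$, provided that $\mathcal B_R\subseteq\mathcal X$.

(b) $\mathcal S=\mathcal X$, provided that $f(x,u_0,\theta')\in\mathcal X$ for all $x\in\mathcal X$, all $\theta,\theta'\in\Theta$ and all plans eligible for $\theta$ at $x$.

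Then Algorithm 1 is safe and uniformly asymptotically stabilizing on $\mathcal S$, with $\beta=\beta_{\alpha_f,D}$. It resets at most $D$ times.

*Proof.* In both cases $x(0)\in\mathcal X$, so $\mathbb P(0)$ is feasible. Suppose that $\mathbb P(0),\dots,\mathbb P(k-1)$ have been solved, and let $t_1<t_2<\cdots$ be the resets up to and including time $k$.

*Number of resets:* Put $z_j=z(t_j-1)\in\mathbb X\times\mathbb U$ and $\theta_j=\hat\theta(t_j-1)$. If $f(z_j,\theta_j)$ were equal to $x(t_j)$, then (3) and $\zeta\le\rho$ would make the test at time $t_j$ succeed. Therefore $f(z_j,\theta_j)\ne f(z_j,\theta^*)$.

For $2\le j\le D+1$, the estimate $\theta_j$ was fitted to a buffer containing the transitions at $z_1,\dots,z_{j-1}$, because $L\ge D$. The minimum in (5) is zero, since $\theta^*$ has zero residual. Thus $f(z_i,\theta_j)=f(z_i,\theta^*)$ for $i<j$. Consequently, $D+1$ resets would form a chain of length $D+1$, which is impossible.

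*Recursive feasibility:* It suffices to show that $x(k)\in\mathcal X$ if $k$ is a reset. In case (b), all states lie in $\mathcal X$, because the selected plans are eligible. In case (a), (11) and Assumption 3 give, by induction on $j\le D$,
$$\|x(t_j)\|\le A^j(\|x(0)\|)\le R.\tag{12}$$
Hence $\mathbb P(k)$ is feasible. By induction on $k$, the closed loop exists and satisfies the constraints at all times.

*Stability:* Apply Lemma 1 with $g=\alpha_f$ and $M=D$. ∎

**Remark 1.** If $\Theta$ is a singleton, then $D=0$, and both Assumption 3 and the condition in (b) follow from (3). The proof uses (3) only for the plans actually selected, and the stability bounds allowed in [1, Theorem 2] satisfy (6) with $\zeta=\zeta_{\min}$. For closed $\mathbb X$, that theorem is therefore recovered on its full feasible set. For general $\Theta$, we do not claim that $\hat\theta(k)$ reaches $\theta^*$.

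**Design of $\ell$, $V_{\rm f}$ and $\mathbb X_{\rm f}$:** Take a continuous $\ell$ satisfying (4). Take $V_{\rm f}$ continuous in $(x,\theta)$ with $V_{\rm f}(0,\theta)=0$, and closed sets $\mathbb X_{\rm f}(\theta)\subseteq\mathbb X$ containing a fixed ball about the origin. Suppose each model has an admissible terminal controller that keeps $\mathbb X_{\rm f}(\theta)$ invariant and decreases $V_{\rm f}(\cdot,\theta)$ by at least $\ell$. The usual shifted plan [20] gives (3) with $\rho=1$. Moreover, $V^*_\theta\le V_{\rm f}(\cdot,\theta)$ on the fixed ball, and $J_\theta$ is uniformly bounded on bounded sets of states. Hence Assumptions 1–3 hold, and $\mathcal X$ contains the ball. Each terminal controller has to work only for its own model.

**Design of $J_{\rm B}(k)$:** The simplest choice is the upper bound in (6). A reset then occurs exactly when the filter problem with the old model and the decreased bound is infeasible, so $V^*_\theta$ need not be computed separately.

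With a free choice of ingredients, the controllability needed in Theorem 1 is also necessary.

**Corollary 1.** Under Assumption 4, the following are equivalent.

(i) There are $R>0$ and $\bar\beta\in\mathcal{KL}$ such that, for every $\theta\in\Theta$ and $x(0)\in\mathcal B_R$, some input sequence satisfies the constraints for model $\theta$ and gives $\|z(k)\|\le\bar\beta(\|x(0)\|,k)$.

(ii) There are ingredients for which Algorithm 1 is safe and uniformly asymptotically stabilizing on a ball of positive radius, with $\|z(k)\|$ in place of $\|x(k)\|$ on the left of (2).

*Proof.* Clearly (ii) implies (i). Assume (i). By [19, Proposition 7], there are $\alpha_\ell,\alpha\in\mathcal K_\infty$ with $\alpha_\ell(\bar\beta(s,k))\le\alpha(s)e^{-k}$. Let $\ell(z)=\alpha_\ell(\|z\|)$, and let $W_\theta$ be the constrained infinite-horizon optimal cost of model $\theta$. Then $W_\theta(x)\le2\alpha(\|x\|)$ on $\mathcal B_R$.

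The cost, set to $\infty$ when a constraint is violated, is jointly lower semicontinuous in the initial state and the input sequence. The input sequences form a compact product space. Hence $W_\theta$ is lower semicontinuous, is attained, and satisfies the Bellman equation.

Choose $N=1$, $V_{\rm f}(\cdot,\theta)=W_\theta$ and $\mathbb X_{\rm f}(\theta)=\{W_\theta\le2\alpha(R)\}\supseteq\mathcal B_R$. Then $V^*_\theta$ is attained on $\mathcal X_\theta$ and equals $W_\theta$ on $\mathbb X_{\rm f}(\theta)$, so (3) holds with $\rho=1$. On all of $\mathcal X_\theta$ we have $V^*_\theta(x)\le\max_{u\in\mathbb U}\ell(x,u)+2\alpha(R)$, so a common $\alpha_2$ exists. Theorem 1(a) applies, and (4) gives $\|z(k)\|\le\alpha_0(\|x(k)\|)$. ∎

### C. Disturbances and parameter drift

Chains are defined by exact equalities. Nevertheless, their bounded length yields robustness, with no change to the algorithm.

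**Assumption 5.** There are $R\in(0,\infty)$ and $\omega\in\mathcal K_\infty$ such that $\mathcal B_R\subseteq\mathcal X$ and
$$|V^*_\theta(x)-V^*_\theta(y)|\le\omega(\|x-y\|)\qquad\text{for all }x,y\in\mathcal B_R,\ \theta\in\Theta.$$

This holds for small $R$ under the continuous design described after Remark 1. To see this, drop the state and terminal constraints. The resulting optimal value is continuous in $(x,\theta)$ and is at most $\alpha_2(R)$ on $\mathcal B_R$. By (4) and continuity of $f$, its minimizing trajectories, including $x_N$, are uniformly small. They therefore satisfy the dropped constraints, and the value equals $V^*_\theta$ on $\mathcal B_R$.

**Theorem 2.** Let Assumptions 1–5 hold and $\zeta<\rho$. There are $r>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that the following holds with $k_0=0$. If $\|x(k_0)\|\le r$ and $\|w(j)\|\le\bar w\le r$ for all $j\ge k_0$, then, for every $\theta^*$ and all desired inputs, Algorithm 1 remains feasible, the constraints hold, and
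$$\|x(k)\|\le\max\{\beta(\|x(k_0)\|,k-k_0),\ \gamma(\bar w)\},\qquad k\ge k_0.\tag{13}$$
If $L<\infty$, the same holds from every time $k_0$ at which $\mathbb P(k_0)$ has been solved, whatever the estimate and the buffer contain at that time.

*Proof.* *Approximate chains:* For $\delta\ge0$, consider all $\theta^*\in\Theta$ and $(z_j,\theta_j)\in(\mathcal B_R\times\mathbb U)\times\Theta$, $j=1,\dots,D+1$, with
$$\|f(z_i,\theta_j)-f(z_i,\theta^*)\|\le\delta\qquad(i<j).$$
Let $\eta_0(\delta)$ be the supremum of $\min_j\|f(z_j,\theta_j)-f(z_j,\theta^*)\|$ over these configurations. This function is bounded and nondecreasing. It tends to zero as $\delta\to0$, since otherwise a convergent subsequence of configurations would have a chain of length $D+1$ as its limit. Choose $\eta\in\mathcal K_\infty$ with $\eta\ge\eta_0$.

*Constants:* Let $M=D$ if $L=\infty$, and $M=D+L$ otherwise. Define
$$\mu(s)=\omega^{-1}((\rho-\zeta)\alpha_\ell(s)),\qquad \gamma_0(s)=\max\{s,\ \mu^{-1}(\eta(2s)+s)\},$$
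$$g=\alpha_f+\mathrm{id},\qquad\beta=\beta_{g,M},\qquad\gamma(s)=\beta(g(\gamma_0(s)),0).$$
Choose $r>0$ with $g(\max\{\beta(r,0),\gamma(r)\})\le R$.

*Recursive feasibility:* Estimate (13) holds at $k_0$, since $\beta(s,0)\ge s$. Suppose that feasibility and (13) hold at times $k_0,\dots,k-1$. For $t\in(k_0,k]$, let $\hat x(t)=f(z(t-1),\hat\theta(t-1))$. Both $x(t)$ and $\hat x(t)$ have norm at most $\alpha_f(\|x(t-1)\|)+\bar w\le R$. In particular, $\mathbb P(k)$ is feasible. It remains to prove (13) at time $k$.

*Large resets:* If $t\in(k_0,k]$ is a reset, the failed test and (3) give
$$V^*_{\hat\theta(t-1)}(x(t))-V^*_{\hat\theta(t-1)}(\hat x(t))>(\rho-\zeta)\ell(t-1).$$
Thus $\|x(t)-\hat x(t)\|>\mu(\|x(t-1)\|)$. Call the reset *large* if $\|x(t-1)\|\ge\gamma_0(\bar w)$, and *small* otherwise. A large reset satisfies $\|x(t)\|\le g(\|x(t-1)\|)$ and
$$\|f(z(t-1),\hat\theta(t-1))-f(z(t-1),\theta^*)\|>\eta(2\bar w).\tag{14}$$
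A small reset satisfies $\|x(t)\|\le g(\gamma_0(\bar w))$.

Suppose that $M+1$ successive resets in $(k_0,k]$ are large. Let $t_1<\dots<t_{D+1}$ be the last $D+1$ of them, and put $z_j=z(t_j-1)$, $\theta_j=\hat\theta(t_j-1)$. At these resets, the buffer contains only transitions from time $k_0$ onward. Indeed, either $k_0=0$ and the buffer started empty, or $L$ earlier resets have replaced its contents.

The residual of $\theta^*$ in (5) is then at most $\bar w$, and so is that of the minimizer. Since $L\ge D$, it follows that $\|f(z_i,\theta_j)-f(z_i,\theta^*)\|\le2\bar w$ for $i<j$. Together with (14), this contradicts the definition of $\eta$. Hence at most $M$ successive resets are large.

*State bound:* If $(k_0,k]$ contains no small reset, Lemma 1 gives $\|x(k)\|\le\beta(\|x(k_0)\|,k-k_0)$. Otherwise, apply Lemma 1 from the last small reset to obtain $\|x(k)\|\le\gamma(\bar w)$. This proves (13). ∎

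**Corollary 2.** Under the hypotheses of Theorem 2, let $L<\infty$ and let the plant parameter $\theta^*(k)\in\Theta$ vary with time. For every $\varepsilon>0$ there are $\delta>0$ and $T$ with the following property. If $\|x(0)\|\le r$, and $\|w(k)\|\le\delta$ and $\|\theta^*(k+1)-\theta^*(k)\|\le\delta$ for all $k$, then the constraints hold at all times and $\|x(k)\|\le\varepsilon$ for $k\ge T$.

*Proof.* Choose $\varepsilon'\in(0,r]$ with $\beta(\varepsilon',0)\le\varepsilon$, an integer $T\ge1$ with $\beta(r,T)\le\varepsilon'$, and $\bar w\in(0,r]$ with $\gamma(\bar w)\le\varepsilon'$.

On $[jT,(j+1)T]$, freeze the parameter at $\theta^*(jT)$ and count the resulting model error as a disturbance. By uniform continuity, for small $\delta$ the total disturbance is at most $\bar w$ whenever the state lies in $\mathcal B_R$. The induction in Theorem 2 uses the disturbance bound only at such states. Applying (13) to successive windows gives $\|x(jT)\|\le\varepsilon'$ for $j\ge1$, and $\|x(k)\|\le\varepsilon$ between these times. ∎

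### D. Limits of the result

Proposition 1(b) requires both analyticity in $\theta$ and definability. Without either one, the conclusion of Theorem 1 can fail for every algorithm. Here a *controller* is any deterministic rule that knows the family and selects $u(k)\in\mathbb U$ from $x(0),\dots,x(k)$. A deterministic filter with a fixed sequence of desired inputs is such a rule.

**Theorem 3.** Let $\mathbb X=[-1/8,1/8]$ and $\mathbb U=[-1,1]$. There are two scalar families with one parameter:

(a) one that is jointly $C^\infty$ and analytic in $\theta$;

(b) one that is continuous and semialgebraic.

Both satisfy Assumptions 1–3 with $\mathcal X=\mathbb X$. For both, given any controller and any $x(0)\in(0,1/8]$, there is $\theta^*$ for which the state leaves $\mathbb X$.

*Proof.* In both cases take $N=1$, $\ell=x^2+u^2$, $V_{\rm f}=0$ and $\mathbb X_{\rm f}=\{0\}$. Assumptions 1–3 then hold if every $x\in\mathbb X$ can be steered to zero in one step, with an input that tends to zero with $x$, uniformly in $\theta$.

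*Family (a):* Choose smooth functions $a,c:\mathbb R\to[0,1]$ with compact supports in $(1,2)$, such that $a=1$ on the support of $c$, and $c=1$ on $[11/8,13/8]$. Put $h_j=2^{-j^2}$, $\Theta=[0,2\pi]$ and $f(x,u,\theta)=2x+b(u,\theta)$, where
$$b(u,\theta)=\sum_{j\ge1}h_j\Big[a(2^ju)+\tfrac32\,c(2^ju)\cos\big(2^j\theta+8\pi\,2^ju\big)\Big].$$
The derivatives of order $q$ of the $j$-th term are $O(h_j2^{qj})$, so $b$ is smooth. The terms have disjoint supports in $u$, so $b(u,\cdot)$ is a trigonometric polynomial.

As $2^ju$ runs through $[11/8,13/8]$, the cosine runs through a full period. For every $\theta$, the function $b$ therefore takes all values in $[-h_j/2,h_j/2]$ at inputs $|u|\le2^{1-j}$. For $x\in\mathbb X\setminus\{0\}$, take the largest $j$ with $2|x|\le h_j/2$ and solve $b(u,\theta)=-2x$. This verifies the assumptions.

Now fix a controller and $x(0)>0$. We construct the trajectory step by step, maintaining a parameter $\theta$ that generates the history so far. Say that $u$ *probes* $j$ if $c(2^ju)\ne0$. Let $J$ be the least index probed so far, with $J=\infty$ and $h_\infty=0$ initially. We maintain $x\ge h_J$.

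The history does not change if $\theta$ is shifted, modulo $2\pi$, by a multiple of $2\pi/2^J$. If $J=\infty$, any shift is allowed. There are three possibilities for the next input.

- It probes no index. Then $b\ge0$ and $x^+\ge2x$.
- It probes $j\ge J$. Then $b\ge-h_J/2\ge-x/2$ and $x^+\ge\frac32x$.
- It probes $j<J$. A shift by $\pi/2^j$ preserves the history and reverses the sign of the cosine. We can thus make the cosine nonnegative, which gives $x^+\ge2x+h_j$. The new value of $J$ is $j$.

In each case the inequality $x\ge h_J$ persists and $x^+\ge\frac32x$. The state leaves $\mathbb X$ after finitely many steps. Take $\theta^*$ to be the parameter maintained at that time.

*Family (b):* Let $\Theta=[0,1]$, $f(0,u,\theta)=0$ and
$$f(x,u,\theta)=\min\{2|x|,\ |u-\theta x|/|x|\}\qquad(x\ne0).$$
This map is continuous and semialgebraic, and $u=\theta x$ steers the state to zero.

Feed the controller the states $x(k)=2^kx(0)$ for as long as they lie in $\mathbb X$. The $k$-th transition is consistent with $\theta$ unless $|\theta-u(k)/x(k)|<2x(k)$. These states sum to less than $1/4$, so the excluded parameters have measure less than $1$. Any remaining parameter generates the doubling trajectory, which leaves $\mathbb X$. ∎

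The region in Theorem 1(a) shrinks with $D$. Exponential transients are known to be unavoidable for unknown linear systems [21]. The following scalar example shows the corresponding loss of safe region.

**Proposition 2.** For each $p\ge1$ there is a family with $D\le p$ and $\mathcal X=\mathbb X=[-1,1]$ such that Theorem 1 applies for $|x(0)|\le33^{-p}$, while no controller is safe for all parameters if $|x(0)|\ge2^{1-p}$.

*Proof.* Let $\mathbb U=[-4,4]$, $\Theta=[-1,1]^p$ and
$$f(x,u,\theta)=u+4|x|\sum_{i=0}^{p-1}\theta_i\varphi_i(x),\qquad\varphi_i(x)=\max\{0,\,1-|\log_2|x|+i|\},$$
with $\varphi_i(0)=0$. Use the ingredients from Theorem 3. We may take $\alpha_\ell(s)=s^2$, $\alpha_2(s)=17s^2$ and $\alpha_f(s)=8s$, so $A(s)\le33s$. Proposition 1(a) gives $D\le p$.

For $2^{1-p}\le|x|\le1$, the $\varphi_i(x)$ sum to one. Set the components $\theta_i$ with $\varphi_i(x)>0$ to $1$ if $u\ge0$, and to $-1$ otherwise. Then $|x^+|\ge4|x|$, so these components are never active again. Repeating this choice drives the state out of $\mathbb X$. ∎

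### E. Performance

In the setting of Theorem 1, sum (10) over each interval between resets and use $V(j)\ge\zeta\ell(j)$ at its last time. With (12), this gives
$$\sum_{k=0}^\infty\ell(k)\le\frac1\zeta\sum_{j=0}^D\alpha_2\big(A^j(\|x(0)\|)\big).$$

Suppose that $\alpha_\ell(s)=a_1s^2$, $\alpha_2(s)=a_2s^2$ and $\alpha_f(s)=c_fs$, with $a_1<a_2$. Then (10) contracts $V$ by the factor $\nu=1-\zeta a_1/a_2$. Multiplying the estimates for successive intervals yields
$$\|x(k)\|\le c_f^D\,(a_2/a_1)^{(D+1)/2}\;\nu^{\max\{k-k_0-D,\,0\}/2}\,\|x(k_0)\|.$$
The unknown parameter thus affects the overshoot constant, while the guaranteed exponential rate is the one these bounds give for a known model.

## V. EXTENSION TO TRAJECTORY STABILIZATION

Let $z^{\rm r}(k)=(x^{\rm r}(k),u^{\rm r}(k))$ be a trajectory of the undisturbed plant, such as a recorded maneuver, contained in a compact subset of $\mathbb X\times\mathbb U$. At time $k$, the filter knows $z^{\rm r}(k),\dots,z^{\rm r}(k+N)$. Put $e(k)=x(k)-x^{\rm r}(k)$. The costs and terminal sets may now depend on this window.

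Say that $\theta$ *explains window $k$* if $x^{\rm r}(i+1)=f(z^{\rm r}(i),\theta)$ for $k\le i<k+N$.

**Assumption 6.** The terminal cost is nonnegative, and the stage cost at time $k$ is at least $\alpha_\ell(\|z-z^{\rm r}(k)\|)$. There are $R>0$, $\rho\in(0,1]$ and $\alpha_2\in\mathcal K_\infty$, independent of $k$ and $\theta$, with the following properties. If $\theta$ explains window $k$, then plans satisfying the constraints exist whenever $\|x-x^{\rm r}(k)\|\le R$, and Assumption 2(i) holds with $\|x-x^{\rm r}(k)\|$ in place of $\|x\|$. If $\theta$ also explains window $k+1$, then Assumption 2(ii) holds with the same replacement and with the value function of window $k+1$ on the left of (3).

Modify Algorithm 1 as follows. Use $\|e(k)\|$ in (6). Perform steps 1 and 2 only if the previous estimate explains window $k$. Then, while the current estimate does not explain window $k$, append a mispredicted reference transition to the buffer and refit by (5). Every time at which a refit occurs counts as a reset, with $\bar J(k)=\infty$.

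**Theorem 4.** Under Assumptions 4 and 6, there are $r>0$ and $\beta\in\mathcal{KL}$ such that, for $\|e(0)\|\le r$ and all desired inputs, the modified algorithm is feasible, satisfies the constraints, and gives
$$\|e(k)\|\le\beta(\|e(k_0)\|,k-k_0)\qquad\text{for all }k\ge k_0\ge0.$$

*Proof.* Each refit is preceded by storing a transition of the true plant that the current estimate mispredicts. For reference transitions this holds by construction. For measured transitions it follows from (3), because the estimate then explains both windows. As in Theorem 1, there are at most $D$ refits in total. In particular, the added loop terminates.

Each selected plan satisfies $\|z(k)-z^{\rm r}(k)\|\le\alpha_0(\|e(k)\|)$, and
$$e(k+1)=f(z(k),\theta^*)-f(z^{\rm r}(k),\theta^*).$$
Continuity and compactness give $\alpha_f\in\mathcal K_\infty$, $\alpha_f\ge\mathrm{id}$, with $\|e(k+1)\|\le\alpha_f(\|e(k)\|)$. Thus (10)–(12) and Lemma 1 hold with $e$ in place of $x$. Choose $r$ with $(\alpha_f\circ\alpha_0)^D(r)\le R$. The feasibility induction of Theorem 1(a) applies, and the estimate holds with $\beta=\beta_{\alpha_f,D}$. ∎

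By comparison, [1, Theorem 3] gives bounded convergence of the tracking error for a known model.

## VI. EXAMPLE

Consider
$$x^+=x\big(1-x^4+(u-\sin\theta x)^2\big),\qquad\theta\in[1,2],\quad|x|\le\tfrac12,\quad|u|\le1.$$
The linearization $x^+=x$ is not stabilizable. There is no finite linear reparametrization, because the coefficients $-2x\sin\theta x$ of $u$ are linearly independent for distinct $\theta$. An input reduces $|x|$ exactly when $|u-\sin\theta x|<x^2$. Hence, for any two distinct parameters and all sufficiently small $x\ne0$, no input reduces $|x|$ for both.

Take $\ell=x^6+u^6$, $V_{\rm f}=65x^2$, $\mathbb X_{\rm f}=\mathbb X$ and the terminal controller $u=\sin\theta x$. Then $x^+=x-x^5\in\mathbb X$ and
$$V_{\rm f}(x)-V_{\rm f}(x^+)=65(2x^6-x^{10})\ge65x^6\ge\ell(x,\sin\theta x).$$
Assumptions 1–3 and 5 therefore hold for every horizon.

For $x\ne0$ in $\mathbb X$, the map $\theta\mapsto\sin\theta x$ is injective on $[1,2]$. One transition from such a state leaves at most two consistent parameters, so $D\le2$. With $L=2$ and $\zeta<1$, the filter is locally safe and uniformly asymptotically stabilizing for all desired inputs, and it refits at most twice. By Theorem 2 and Corollary 2, it also tolerates small disturbances and slow drift across the whole interval $[1,2]$.

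## VII. CONCLUSION

The stability guarantee of [1] extends to compact families of models that are definable, analytic in the parameter and satisfy the design conditions uniformly. The reason is that such a family can be refuted only a bounded number of times, and each refutation has an effect that vanishes with the state. Smoothness alone does not suffice.

Three restrictions remain. The guaranteed region is in general local, which Proposition 2 shows to be unavoidable. The bound in Proposition 1(b) is not explicit. Finally, the fit (5) can be a nonconvex problem, although without disturbances it is solved at most $D$ times, on at most $D$ transitions.

## REFERENCES

[1] E. Milios, K. P. Wabersich, F. Berkel, L. Schwenkel, "Stability mechanisms for predictive safety filters," *IEEE CDC*, 2024; arXiv:2404.05496.

[2] K. P. Wabersich, M. N. Zeilinger, "A predictive safety filter for learning-based control of constrained nonlinear dynamical systems," *Automatica* 129, 2021.

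[3] A. Didier, A. Zanelli, K. P. Wabersich, M. N. Zeilinger, "Predictive stability filters for nonlinear dynamical systems affected by disturbances," *IFAC-PapersOnLine* 58(18), 2024.

[4] D. Saccani, H. Shen, L. Furieri, G. Ferrari-Trecate, "Safety-aware performance boosting for constrained nonlinear systems," arXiv:2603.19361, 2026.

[5] T. Tatarenko, A. Bemporad, "Stability filters for receding-horizon games," arXiv:2611.02953, 2026.

[6] R. Soloperto, J. Köhler, F. Allgöwer, "Augmenting MPC schemes with active learning: Intuitive tuning and guaranteed performance," *IEEE Control Systems Letters* 4, 2020.

[7] A. Didier, K. P. Wabersich, M. N. Zeilinger, "Adaptive model predictive safety certification for learning-based control," *IEEE CDC*, 2021.

[8] J. Köhler, P. Kötting, R. Soloperto, F. Allgöwer, M. A. Müller, "A robust adaptive model predictive control framework for nonlinear uncertain systems," *Int. J. Robust Nonlinear Control* 31, 2021.

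[9] I. Karafyllis, M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares parameter identification," *IEEE Trans. Automat. Control* 63, 2018.

[10] I. Karafyllis, M. Kontorinaki, M. Krstic, "Adaptive control by regulation-triggered batch least squares," *IEEE Trans. Automat. Control* 65, 2020.

[11] D. Angeli, E. Mosca, "Lyapunov-based switching supervisory control of nonlinear uncertain systems," *IEEE Trans. Automat. Control* 47, 2002.

[12] D. Ho, H. M. Le, J. C. Doyle, Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *AISTATS*, 2021.

[13] D. E. Miller, M. T. Shahab, "Classical pole placement adaptive control revisited: Linear-like convolution bounds and exponential stability," *Math. Control Signals Systems* 30, 2018.

[14] D. Russo, B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

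[15] G. Li, P. Kamath, D. J. Foster, N. Srebro, "Understanding the eluder dimension," *NeurIPS*, 2022.

[16] E. D. Sontag, "For differential equations with r parameters, 2r+1 experiments are enough for identification," *J. Nonlinear Sci.* 12, 2002.

[17] L. van den Dries, C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.* 85, 1994.

[18] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[19] E. D. Sontag, "Comments on integral variants of ISS," *Systems & Control Letters* 34, 1998.

[20] J. B. Rawlings, D. Q. Mayne, M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed., Nob Hill, 2017.

[21] X. Chen, E. Hazan, "Black-box control for linear dynamical systems," *COLT*, 2021.
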